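# A Short Proof of the Convergence Rate for Wasserstein-Trained Sequential Simulators

Claude

*Autonomous unpublished manuscript*

Zhu, Liu and Zheng gave a convergence rate for neural network-based sequential simulators fitted by Wasserstein training, allowing heavy-tailed noise and weakly dependent data. We give a short proof of their theorem. It rests on one construction, which replaces a Lipschitz function by a minimum of finitely many cones lying above it. This construction supplies the discriminator, the generator, and the finite family of test functions that controls the statistical error. The only outside results used are Kantorovich–Rubinstein duality and Hoeffding's bound on the maximum of finitely many averages. The proof also removes the logarithmic factor from the rate.

CCS Concepts: • **Computing methodologies** → *Modeling and simulation*

Additional Key Words and Phrases: Sequential simulator, Wasserstein training, convergence rate, Lipschitz extension

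## 1 INTRODUCTION

Simulators of asset prices and service systems often build a path one period at a time, using a drift, a volatility and fresh noise. Zhu, Liu and Zheng [17] represent the drift and volatility by neural networks and fit them to observed paths by Wasserstein training [1]. Their main result, Theorem 3.3 of [17], bounds the expected Wasserstein error of the fitted simulator by

$$O\Big(n^{-\frac{1}{3pd+6}}(\log n)^{\frac32}+n^{-\frac{2\alpha}{3pd+6}}+n^{-\beta}\Big).$$

Here there are $n$ paths with $p$ periods in dimension $d$. The exponent $\alpha$ measures the tails of the noise, and $\beta$ measures the dependence among paths.

The argument in [17] uses a separate tool for each source of error. Lipschitz functions are approximated through a partition of unity and networks that imitate multiplication. A compactness argument approximates the discriminators, in turn, by Lipschitz functions. The statistical error requires an entropy integral and covering numbers for two function classes.

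We replace these tools by one formula, Equation (10) below. It turns a Lipschitz function $f$ into a function $f^+$ that is exactly a ReLU network, keeps the Lipschitz bound, and belongs to a small finite set. Because $f^+\ge f$ everywhere, a discriminator needs to be accurate only at the data. Because the set is finite, one maximal inequality controls the statistical error. We never measure the complexity of the network classes being trained.

We know of no other proof of this theorem. The closest analyses are [4], from which [17] takes its error decomposition, and [8, 10]. They treat feedforward generators and independent data with bounded support or light tails, and each combines a dedicated approximation theorem with an entropy or empirical Wasserstein bound. GroupSort discriminators are studied in [6], mixing data in [7], and a doubly stochastic simulator in [16]. Our decomposition is of the standard kind. In particular, [8] already observes that the sampling error of the data need not depend on the size of the discriminator.

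The ingredients of our construction are also known. The minimum of cones is McShane's extension formula [13], and its realization by ReLU networks appears in [2, Section 3.1] and [14, Section 9.2]. In optimal transport it is a $c$-transform, which [12] uses to estimate Wasserstein distances. Counting Lipschitz functions by rounding their values goes back to [9]. Our geometric grid is a simple relative of the dyadic shells of [5, 11], but we need none of their multiscale estimates. Our contribution is to arrange these ideas so that one lemma serves the whole proof.

Section 2 describes the model, and Section 3 describes the estimator. Section 4 states and proves the theorem.

## 2 MODEL SETUP

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the sum of the absolute entries of a vector or matrix. Thus $\|x\|\le|x|\le\sqrt m\,\|x\|$ on $\mathbb R^m$. The integral of $f$ against a measure $\nu$ is written $\nu f$.

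A simulator is a pair $g=(\mu,\Sigma)$ with $\mu:\mathbb R^d\to\mathbb R^d$ and $\Sigma:\mathbb R^d\to\mathbb R^{d\times d'}$. It maps an input $u=(u_0,\dots,u_p)$ to the path $S_g(u)=(x_0,\dots,x_p)\in\mathbb R^D$, where $D=(p+1)d$ and

$$x_0=u_0,\qquad x_k=x_{k-1}+\mu(x_{k-1})+\Sigma(x_{k-1})u_k,\quad k=1,\dots,p.\tag{1}$$

The random input $U=(U_0,\dots,U_p)$ has a known law and independent blocks. The block $U_0$ is the initial state, and the others are the elementary randomness.

The true simulator $g_0$ is unknown, and $\pi$ denotes the law of $S_{g_0}(U)$. The data $X^{(1)},\dots,X^{(n)}$ each have law $\pi$, and their joint law is $\Pi_n$. As in [17, Section 3.4.1], whole paths are observed.

Fix $\Lambda\ge1$. Let $\mathcal L$ be the set of pairs $g$ whose entries are all bounded by $\Lambda$ and $\Lambda$-Lipschitz for $|\cdot|$. Throughout, $n$ is large, and $\lesssim$ hides constants that depend only on $p,d,d',\Lambda$ and the constants in the hypotheses. Summing (1) gives

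$$|x_k|\lesssim 1+|u_0|+\dots+|u_k|\qquad\text{for all }g\in\mathcal L.\tag{2}$$

## 3 METHOD

### 3.1 Truncation

Let $T_b$ replace each coordinate of absolute value greater than $b$ by $b$. Clipping to $[-b,b]$ would serve equally well. Note that $|T_bx|\le|x|$.

Following [17, Section 3.4.2], the data are truncated at a level $B$, and the simulator is driven by $V=T_{cB}U$. Using (2), we fix $c>0$ so small that, for large $B$,

$$S_g(V)\in[-B,B]^D\qquad\text{for all }g\in\mathcal L.\tag{3}$$

Let $V^{(j)}=T_{cB}U^{(j)}$, where $U^{(1)},\dots,U^{(n)}$ are independent copies of $U$. Define

$$\tilde\pi=\frac1n\sum_{j=1}^n\delta_{T_BX^{(j)}},\qquad \hat\pi_g=\text{law of }S_g(V),\qquad \hat\pi_{g,n}=\frac1n\sum_{j=1}^n\delta_{S_g(V^{(j)})}.$$

### 3.2 Wasserstein Distance and Discriminator

For laws $\nu,\rho$ with finite first moments, $W(\nu,\rho)$ is the infimum of $\mathbb E\|X-Y\|$ over couplings of $X\sim\nu$ and $Y\sim\rho$. Kantorovich–Rubinstein duality [15, Particular Case 5.16] states that

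$$W(\nu,\rho)=\sup\{\nu f-\rho f:\ f\text{ is 1-Lipschitz for }\|\cdot\|,\ f(0)=0\}.\tag{4}$$

A ReLU network has *size* $(\kappa,L,P,K)$ if it has at most $L$ layers, width at most $P$, and at most $K$ nonzero parameters, each bounded by $\kappa$ in absolute value. The discriminator class $\mathcal F$ is that of [17, Definition 3.2]. It consists of the networks $f:\mathbb R^D\to\mathbb R$ of a given size that satisfy

$$|f(x)-f(y)|\le\|x-y\|+2\epsilon_f\qquad\text{on }[-B,B]^D.\tag{5}$$

Put $d_{\mathcal F}(\nu,\rho)=\sup_{f\in\mathcal F}(\nu f-\rho f)$.

### 3.3 Training

Let $\mathcal G$ consist of the pairs $(\mu_\theta,\Sigma_\phi)$ of networks of a given size. Theorem 3.3 of [17] is stated for an objective built from $n$ simulated paths, their (17). Its proof treats the objective built from the exact simulated law, their (24). We cover both:

$$\min_{g\in\mathcal G\cap\mathcal L}d_{\mathcal F}(\hat\pi_{g,n},\tilde\pi)\qquad\text{and}\qquad\min_{g\in\mathcal G}d_{\mathcal F}(\hat\pi_g,\tilde\pi).\tag{6}$$

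The first objective sees $g$ at only $np$ states, so we include membership in $\mathcal L$ in its network specification. Section 4.2.4 gives an architecture for which this membership is automatic.

## 4 STATISTICAL PROPERTIES

### 4.1 Assumption and Theorem

**Assumption 1.** *For some $\alpha,\beta>0$:*

1. *$W(\Pi_n,\pi^{\otimes n})\lesssim n^{1/2-\beta}$.*
2. *$g_0\in\mathcal L$.*
3. *$\mathbb P(|U|>t)\lesssim t^{-1-\alpha}$ for $t\ge1$.*

The first two conditions are those of [17]. For the noise, the third follows from their requirement that the coordinates have densities of order at most $|t|^{-2-\alpha}$.

For the initial state, the third condition is implicit in [17]. Every law on $[-B,B]^D$ is at distance at least $B\,\mathbb P(\|U_0\|_\infty>2B)$ from $\pi$. Their truncation estimate (27) therefore requires this tail bound, and no rate is possible without some such bound.

**Theorem 4.1.** *Let Assumption 1 hold. Put $h=n^{-1/(3pd+6)}$, and take $B\asymp h^{-2}$ and $0\le\epsilon_f\lesssim h$. Suppose that, for a sufficiently large constant $C_0$, the network sizes satisfy*

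$$\kappa\ge C_0B,\qquad L\ge C_0\log n,\qquad P,K\ge C_0(h^{-1}\log n)^m,\tag{7}$$

*with $m=D$ for $\mathcal F$ and $m=d$ for $\mathcal G$. Then any measurable solution $g^*$ of either problem in (6) satisfies*

$$\mathbb E\,W(\pi,\hat\pi_{g^*})\lesssim n^{-\frac1{3pd+6}}+n^{-\frac{2\alpha}{3pd+6}}+n^{-\beta}.\tag{8}$$

The three terms are the resolution $h$, the truncation cost $B^{-\alpha}$, and the cost of dependence. The bound implies Theorem 3.3 of [17], at the same truncation level. The network sizes chosen in [17, Section 3.6.4] satisfy (7) once the constant in their depth is large enough. For example, their discriminator has $\kappa\asymp h^{-3}$, $P\asymp h^{-3pd}$ and $\epsilon_f=h$.

### 4.2 Analysis

#### 4.2.1 Decomposition of Error

Define

$$\Gamma=\sup_\nu\big\{W(\nu,\tilde\pi)-\sqrt D\,d_{\mathcal F}(\nu,\tilde\pi)\big\},\qquad \Delta=\sup_{g\in\mathcal L}W(\hat\pi_{g,n},\hat\pi_g),$$

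where $\nu$ ranges over compactly supported laws. Both quantities are nonnegative.

Write $\nu_g=\hat\pi_{g,n}$ for the first problem in (6) and $\nu_g=\hat\pi_g$ for the second. In either case, $\nu_g$ has compact support and $W(\nu_g,\hat\pi_g)\le\Delta$ for every feasible $g$. For any $g\in\mathcal G\cap\mathcal L$,

$$\frac{W(\nu_{g^*},\tilde\pi)-\Gamma}{\sqrt D}\le d_{\mathcal F}(\nu_{g^*},\tilde\pi)\le d_{\mathcal F}(\nu_g,\tilde\pi)\le W(\nu_g,\tilde\pi)+2\epsilon_f.$$

The middle step is the optimality of $g^*$. The last step integrates (5) against a coupling, which (3) permits. The triangle inequality now gives

$$W(\pi,\hat\pi_{g^*})\lesssim\underbrace{\Gamma+\epsilon_f}_{\text{discriminator error}}+\underbrace{W(\pi,\hat\pi_g)}_{\text{generator error}}+\underbrace{\Delta+W(\pi,\tilde\pi)}_{\text{statistical error}}.\tag{9}$$

#### 4.2.2 Network Approximation

We use the geometric grid

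$$Z=\{\pm((1+h)^k-1):k=0,1,2,\dots\}\cap[-B,B],$$

which has $\#Z\lesssim h^{-1}\log n$ points. Let $\mathcal H_m$ be the set of functions $f:\mathbb R^m\to\mathbb R$ that are 1-Lipschitz for $|\cdot|$ and have $|f(0)|\le1$. Every test function in (4) on $\mathbb R^D$ belongs to $\mathcal H_D$. For $f\in\mathcal H_m$, define

$$f^+(x)=\min_{z\in Z^m}\big\{h\lceil f(z)/h\rceil+|x-z|\big\}.\tag{10}$$

**Lemma 4.2.** *Let $m\le D$ and $f\in\mathcal H_m$.*

1. *The function $f^+$ is 1-Lipschitz for $|\cdot|$, and $f^+\ge f$ on $\mathbb R^m$. On $[-B,B]^m$ we have $f^+(x)-f(x)\lesssim h(1+|x|)$.*
2. *The function $f^+$ is a ReLU network with $O(\log n)$ layers and $O((\#Z)^m)$ neurons and nonzero parameters. All parameters are $O(B)$.*
3. *We have $\log\#\{f^+:f\in\mathcal H_m\}\lesssim h^{-3pd}$.*

*Proof.* (1) Each cone in (10) is 1-Lipschitz and lies above $f$, so the same holds for their minimum. Given $x\in[-B,B]^m$, round each coordinate toward zero to obtain $z\in Z^m$. The gap after $t=(1+h)^k-1$ is $h(1+t)$, so $|x-z|\le h(m+|x|)$. The cone at $z$ gives $f^+(x)\le f(x)+h+2|x-z|$.

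(2) Let $\sigma(t)=\max(t,0)$. One hidden layer computes all the cones, since $|t|=\sigma(t)+\sigma(-t)$. Repeat cones until their number is a power of two, and take their minimum along a binary tree using

$$\min(a,b)=\sigma(a)-\sigma(-a)-\sigma(a-b).$$

The tree has depth $O(\log n)$ and $O((\#Z)^m)$ nodes. Each neuron has $O(1)$ incoming weights, all equal to $\pm1$, and a bias of size $O(B)$.

(3) Since $|f(z)|\le1+mB$, each integer $\lceil f(z)/h\rceil$ has $O(B/h)$ possible values. The logarithm of the count is therefore at most a constant times

$$(\#Z)^m\log n\lesssim h^{-D}(\log n)^{D+1}\lesssim h^{-3pd},$$

because $D\le2pd$. ∎

The lemma provides both networks. For $f\in\mathcal H_D$, the function $f^+/\sqrt D$ is 1-Lipschitz for $\|\cdot\|$, so it belongs to $\mathcal F$ by (7).

For $g\in\mathcal L$, define $g^\circ=\Lambda\min\{1,(g/\Lambda)^+\}$ entry by entry. Each entry of $g^\circ$ lies between the corresponding entries of $g$ and $\Lambda(g/\Lambda)^+$. The lemma and (7) thus give

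$$g^\circ\in\mathcal G\cap\mathcal L,\qquad |g^\circ(x)-g(x)|\lesssim h(1+|x|)\quad\text{on }[-B,B]^d.\tag{11}$$

#### 4.2.3 Controlling Error Terms

*Discriminator error.* Let $f$ be a test function in (4). Since $f\le f^+$ everywhere,

$$\nu f-\tilde\pi f\le(\nu f^+-\tilde\pi f^+)+\tilde\pi(f^+-f)\le\sqrt D\,d_{\mathcal F}(\nu,\tilde\pi)+\tilde\pi(f^+-f).$$

By Lemma 4.2(1), it follows that $\Gamma\lesssim\frac hn\sum_j(1+|X^{(j)}|)$. The data have a finite first moment by (2) and Assumption 1(3). Hence

$$\mathbb E\,\Gamma\lesssim h.\tag{12}$$

*Truncation error.* Let $X=S_{g_0}(U)$. When $|U|\le cB$, the paths $X$, $T_BX$ and $S_{g_0}(V)$ coincide by (3). Otherwise, all three are $O(|U|)$ by (2). Integrating the tail bound gives

$$\mathbb E|X-T_BX|+\mathbb E|X-S_{g_0}(V)|\lesssim\mathbb E\big[|U|\mathbf 1_{\{|U|>cB\}}\big]\lesssim B^{-\alpha}.\tag{13}$$

*Generator error.* Put $w(v)=\prod_{k=0}^p(1+|v_k|)$. By independence, $\mathbb E\,w(V)\le\prod_k(1+\mathbb E|U_k|)\lesssim1$. We claim that, for every $g\in\mathcal L$ and every truncated input $v$,

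$$|S_g(v)-S_{g^\circ}(v)|\lesssim h\,w(v).\tag{14}$$

Let $x$ and $y$ be these two paths, and put $e_k=|x_k-y_k|$ and $w_k=\prod_{i\le k}(1+|v_i|)$. By (2), (3) and (11),

$$|g(x_k)-g^\circ(y_k)|\le|g(x_k)-g^\circ(x_k)|+|g^\circ(x_k)-g^\circ(y_k)|\lesssim hw_k+e_k.$$

The recursion (1) then gives $e_{k+1}\lesssim(e_k+hw_k)(1+|v_{k+1}|)$. Since $e_0=0$, induction over the $p$ steps yields $e_k\lesssim hw_k$, which proves (14). Combining (13) and (14), we obtain

$$W(\pi,\hat\pi_{g_0^\circ})\lesssim h+B^{-\alpha}.\tag{15}$$

*Statistical error of the simulated paths.* We use Hoeffding's maximal bound [3, Lemma 2.2 and Section 2.5]. If $\varphi_1,\dots,\varphi_M$ are bounded by $R$ in absolute value, then

$$\mathbb E\max_{i\le M}\Big\{\frac1n\sum_{j=1}^n\varphi_i(V^{(j)})-\mathbb E\varphi_i(V)\Big\}\le R\sqrt{\frac{2\log M}{n}}.$$

By (4), $\Delta$ is the supremum of the expression in braces over the functions $f\circ S_g$, where $f$ is a test function and $g\in\mathcal L$. By (14), Lemma 4.2(1) and (2),

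$$|f(S_g(v))-f^+(S_{g^\circ}(v))|\le|S_g(v)-S_{g^\circ}(v)|+(f^+-f)(S_{g^\circ}(v))\lesssim h\,w(v).$$

This bound is uniform in $f$ and $g$. Replacing each $f\circ S_g$ by $f^+\circ S_{g^\circ}$ therefore changes the expected supremum by $O(h)$.

The new functions are $O(B)$ by (3). Lemma 4.2(3), applied to $f$ and to each entry of $g/\Lambda$, shows that their number $M$ satisfies $\log M\lesssim h^{-3pd}$. Hence

$$\mathbb E\,\Delta\lesssim h+B\sqrt{h^{-3pd}/n}.\tag{16}$$

*Statistical error of the data.* On $\mathbb R^{nD}$, consider $F(x^{(1)},\dots,x^{(n)})=W\big(\pi,\frac1n\sum_j\delta_{x^{(j)}}\big)$. It satisfies

$$|F(x)-F(y)|\le\frac1n\sum_j\|x^{(j)}-y^{(j)}\|\le n^{-1/2}\|x-y\|.$$

Assumption 1(1) therefore gives $\Pi_nF\le\pi^{\otimes n}F+O(n^{-\beta})$.

Realize $\pi^{\otimes n}$ by the paths $S_{g_0}(U^{(j)})$. Truncating the inputs turns their empirical law into $\hat\pi_{g_0,n}$ and turns $\pi$ into $\hat\pi_{g_0}$. By (13), each change has expected cost $O(B^{-\alpha})$, so $\pi^{\otimes n}F\le\mathbb E\,\Delta+O(B^{-\alpha})$. Truncating the data costs a further $O(B^{-\alpha})$, again by (13). Thus

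$$\mathbb E\,W(\pi,\tilde\pi)\lesssim\mathbb E\,\Delta+B^{-\alpha}+n^{-\beta}.\tag{17}$$

#### 4.2.4 Balancing

Since $n=h^{-3pd-6}$, the last term of (16) equals $Bh^3\asymp h$. Take $g=g_0^\circ$ in (9), and insert (12) and (15)–(17). This gives

$$\mathbb E\,W(\pi,\hat\pi_{g^*})\lesssim h+B^{-\alpha}+n^{-\beta},$$

which is (8). ∎

The only generator whose feasibility the proof requires is $g_0^\circ$. Either problem in (6) may therefore be solved over the fixed ReLU architecture whose entries are

$$x\mapsto\Lambda\min\Big\{1,\ \min_{z\in Z^d}\big(a_z+|x-z|\big)\Big\},$$

with trainable parameters $a_z\in[-1,2]$. This class contains $g_0^\circ$, and all its members lie in $\mathcal L$.

We also note that the last step of [17, Section 3.6.4] drops a term of order $n^{-1/((pd+1)(pd+2))}(\log n)^{1/2}$. For $pd\ge3$, that term exceeds the first term of the stated rate. It does not arise above, so our proof confirms the rate as stated.

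## 5 CONCLUSION

We have derived the convergence rate of [17], without its logarithmic factor, from one approximation formula. Rounded cones on a geometric grid serve as discriminators, as generators and as a finite set of test functions. The sequential structure enters through a growth bound and a $p$-step recursion, and dependence among the data enters through one Lipschitz function. We have kept the truncation level and exponents of [17], and we do not claim that they are optimal.
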